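\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of consistent estimation\\ in mixed membership community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPACL algorithm estimates mixed memberships from the leading eigenvectors of a network. The main theorem of Qing (2021) bounds its error at every node by the row-wise eigenspace error. Its proof rests on an inductive robustness theorem for successive projection, followed by a perturbation analysis of an inverse matrix. We replace the first by a pigeonhole argument and the second by one linear identity. The resulting proof takes about a page and quotes no earlier result. It holds for every realization of the network and saves the square root of a condition number. A short leave-one-out argument then gives the explicit rate. We also treat the degree corrected model, for a specified tuning of the SVM-cone algorithm.
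\end{abstract}

\section{Introduction}

The mixed membership stochastic blockmodel (MMSB) \cite{MMSB} gives each node of a network a probability vector over $K$ communities. The rows of the population eigenvector matrix then lie in a simplex whose vertices are the pure nodes \cite{JKL,MSC,Panov}. The SPACL algorithm of Mao, Sarkar and Chakrabarti \cite{MSC} looks for these vertices by successive projection (SP) \cite{Araujo} and expresses all other rows in terms of them. Qing \cite[Theorem 3.4]{Qing} bounds its error, with high probability and up to a permutation matrix $\mathcal P$, by
\begin{equation}\label{target}
\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1
=O\Big(\varpi K\kappa(\Pi'\Pi)\sqrt{\lambda_1(\Pi'\Pi)}\Big).
\end{equation}
Here $\Pi$ is the membership matrix and $\varpi$ is the row-wise eigenspace error. Our purpose is to prove \eqref{target} simply.

The argument in \cite{Qing} refers to that of \cite{MSC}, which invokes the robustness theorem for SP of Gillis and Vavasis \cite{GV} and then compares the inverses of the true and estimated corner matrices. The robustness theorem is proved by induction on the steps of SP. One must show that vertices already found keep small residuals, and that the remaining vertices stay well conditioned after each noisy projection. The geometric analysis of Jin et al.\ \cite{Jin24} and the recent Hilbert space analysis in \cite{SIZ} are also inductive. Barbarino and Gillis \cite{BG} sharpen the first step and the case $K=2$, and show that the error bound of \cite{GV} is tight for $K\geq3$.

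We avoid this induction. The residual of a vertex can only decrease during SP, so it crosses a fixed threshold at most once. We show that the node chosen at any step puts almost all of its weight on vertices that cross \emph{at that step}, whether or not the earlier choices were good. There are $K$ steps and $K$ vertices, so exactly one vertex crosses each time. Our results are the following; see also Table \ref{compare}.
\begin{itemize}
\item[(i)] Theorem \ref{Main} gives \eqref{target} at full strength, with $\sqrt{\kappa(\Pi'\Pi)}$ in place of $\kappa(\Pi'\Pi)$. Its whole proof consists of \eqref{simplex}, \eqref{ell1}, Lemma \ref{SPlemma} and Appendix \ref{proofMain}.
\item[(ii)] Lemma \ref{rowwise} bounds $\varpi$, quoting only the inequalities of Bernstein and Weyl. Thus the explicit rate does not rely on a row-wise perturbation theorem either.
\item[(iii)] Theorem \ref{MainDCMM} recovers the explicit rate of the degree corrected extension \cite[Theorem 5.9]{Qing}, with smaller exponents. Remark \ref{DCMMcompare} records how the two statements differ.
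\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The two routes to the error rate of SPACL.}\label{compare}
\begin{tabular}{lll}
\toprule
&\cite{Qing}, following \cite{MSC}&This paper\\
\midrule
Vertex hunting&inductive theorem of \cite{GV}&pigeonhole principle\\
Memberships&perturbation of an inverse&identity \eqref{identity}\\
Bound on $\varpi$&theorems of \cite{CTP,CCFM}&proved directly\\
Factor multiplying $\varpi$&$K\kappa(\Pi'\Pi)\sqrt{\lambda_1(\Pi'\Pi)}$&$K\sqrt{\kappa(\Pi'\Pi)\lambda_1(\Pi'\Pi)}$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{secMMSB} sets up the model and the algorithm, and Section \ref{secCons} states the results. Section \ref{secDCMM} adds degree correction and Section \ref{secConc} concludes. The proofs are in the appendices.

\medskip
\textbf{\textit{Notations.}}
Vectors are columns, a prime denotes transposition, and $[n]=\{1,\dots,n\}$. The $e_i$ are the coordinate vectors and $\mathbf 1$ is their sum. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|M\|_{2\to\infty}=\max_i\|e_i'M\|$, and $\sigma_K(M)$ for the $K$-th largest singular value. Leading eigenvalues are those of largest modulus. The largest and smallest eigenvalues of $\Pi'\Pi$ are abbreviated to $\lambda_1$ and $\lambda_K$, and $\kappa=\lambda_1/\lambda_K$. For a vector $z$ with positive part $z_+$, let $N(z)=z_+/\|z_+\|_1$; if $z_+=0$, let $N(z)$ be any probability vector.

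\section{Mixed membership stochastic blockmodel}\label{secMMSB}

Let $\Pi\in\mathbb R^{n\times K}$ have probability vectors $\pi_1',\dots,\pi_n'$ as its rows. Let $\tilde P\in\mathbb R^{K\times K}$ be symmetric and nonnegative with largest entry $1$, and let $0<\rho\leq1$.

\begin{defin}
Under $MMSB_n(K,\tilde P,\Pi,\rho)$, the adjacency matrix $A$ is symmetric, its entries on and above the diagonal are independent Bernoulli variables, and $\mathbb EA=\Omega:=\rho\Pi\tilde P\Pi'$.
\end{defin}

As in \cite{MSC,Qing}, two identifiability conditions are part of the model.
\begin{itemize}
\item[(I1)] $\tilde P$ is invertible.
\item[(I2)] For every $k\in[K]$ some node $i$ is \emph{pure} in community $k$, meaning $\pi_i=e_k$.
\end{itemize}
Let $U$ and $\hat U$ hold $K$ orthonormal leading eigenvectors of $\Omega$ and $A$, with $A\hat U=\hat U\hat\Lambda$. Put
\[
H=UU',\qquad \hat H=\hat U\hat U',\qquad \varpi=\|\hat H-H\|_{2\to\infty},\qquad R=\|H\|_{2\to\infty}.
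\]
The matrices $\Omega$ and $\Pi$ have the same column space, so $H=\Pi(\Pi'\Pi)^{-1}\Pi'$. With $v_k=\Pi(\Pi'\Pi)^{-1}e_k$, the ideal simplex of \cite{JKL,MSC,Panov} takes the form
\begin{equation}\label{simplex}
x_i:=He_i=\sum_k\pi_i(k)v_k,\qquad \Pi'v_k=e_k,\qquad R=\max_k\|v_k\|\leq\lambda_K^{-1/2}.
\end{equation}
Since the rows of $\Pi$ are probability vectors,
\begin{equation}\label{ell1}
\|\Pi'u\|_1\leq\|u\|_1\leq\sqrt n\,\|u\|\quad(u\in\mathbb R^n),\qquad n=\|\Pi\mathbf 1\|^2\leq K\lambda_1.
\end{equation}
Taking $u=v_1$ shows that $\sqrt nR\geq1$.

Algorithm \ref{SPACL} is the version of SPACL studied in \cite{Qing}, which has no pruning step.

\begin{algorithm}[ht]
\caption{SPACL \cite{MSC}}\label{SPACL}
\begin{algorithmic}[1]
\Require $A$ and $K$.
\Ensure $\hat\Pi$, with rows $\hat\pi_i'$.
\State Compute $\hat U$.
\State Run SP (Algorithm \ref{SP}) on the rows of $\hat U$ to get $\hat{\mathcal I}=(j_1,\dots,j_K)$.
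\State Let $z_i'$ be row $i$ of $\hat U\,\hat U(\hat{\mathcal I},:)^{-1}$, and return $\hat\pi_i=N(z_i)$.
\end{algorithmic}
\end{algorithm}

Multiplication by $\hat U$ is an isometry that sends $\hat U'e_i$ to $y_i:=\hat He_i$. Hence, as in \cite{MSC}, we may regard SP as running on $y_1,\dots,y_n$. In these terms,
\[
\|y_i-x_i\|\leq\varpi,\qquad y_i=\sum_kz_i(k)\,y_{j_k}.
\]

\section{Consistency under MMSB}\label{secCons}

The hypothesis of \cite[Theorem 3.4]{Qing} is the following, where $\alpha>0$ is fixed.
\begin{itemize}
\item[(A1)] $\rho n\geq\log n$ and $\sigma_K(\Omega)\geq C\sqrt{\rho n\log n}$ for a sufficiently large constant $C$.
\end{itemize}
The value $C=12(\alpha+6)$ will do, and implied constants may depend on $\alpha$. We need (A1) only to bound $\varpi$. We state that bound in a form that also covers degree correction.

\begin{lem}[Row-wise eigenspace error]\label{rowwise}
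Let $A$ be symmetric with independent Bernoulli entries on and above the diagonal, and let $\Omega=\mathbb EA$ have rank $K$ and row sums at most $d$, where $d\geq\log n$. Put $\Delta=(\alpha+6)\sqrt{d\log n}$. If $\sigma_K(\Omega)\geq12\Delta$, then with probability at least $1-4n^{-\alpha-4}$,
\[
\|A-\Omega\|\leq\Delta\qquad\text{and}\qquad\varpi\leq\frac{12R\Delta}{\sigma_K(\Omega)}.
\]
\end{lem}

Under MMSB we can take $d=\rho n$, and $\sigma_K(\Omega)\geq\rho\sigma_K(\tilde P)\lambda_K$. So (A1) implies, with probability $1-o(n^{-\alpha})$,
\begin{equation}\label{varpi2}
\varpi=O(\varpi_2),\qquad \varpi_2:=\frac{\sqrt{n\log n}}{\sigma_K(\tilde P)\sqrt\rho\,\lambda_K^{1.5}}.
\end{equation}

\begin{rem}
The bound \eqref{varpi2} is stated in \cite[Lemma 3.3]{Qing}. Its derivation there takes the absolute row sums of $A-\Omega$ to be $O(\sqrt{\rho n\log n})$. This fails in general: they equal $n/2$ when every entry of $\Omega$ is $1/2$. Lemma \ref{rowwise} shows that \eqref{varpi2} is nevertheless correct.
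\end{rem}

\begin{thm}\label{Main}
Under $MMSB_n(K,\tilde P,\Pi,\rho)$, for every realization of $A$ there is a permutation matrix $\mathcal P$ with
\[
\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\leq136\,nR\,\varpi\leq136\,\varpi K\sqrt{\kappa\lambda_1}.
\]
\end{thm}

\begin{rem}[Comparison to Theorem 3.4 of \cite{Qing}]
Since $\kappa\geq1$, Theorem \ref{Main} contains \eqref{target}, with no restriction on $K$, on $\kappa$ or on the size of $\varpi$. In \cite{Qing}, $\varpi$ is also replaced by either of two explicit bounds. One is $\varpi_2$, which is covered by \eqref{varpi2}. The other satisfies
\[
\varpi_1\geq\frac{\sqrt{K\log n}}{\sigma_K(\tilde P)\sqrt\rho\,\lambda_K}\geq\frac{\varpi_2}{\sqrt\kappa},
\]
so it is covered by the factor $\sqrt\kappa$ that we save.
\end{rem}

Substituting \eqref{varpi2} and $R\leq\lambda_K^{-1/2}$ in Theorem \ref{Main} gives the rate.

\begin{cor}\label{rate}
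Under $MMSB_n(K,\tilde P,\Pi,\rho)$ and (A1), with probability $1-o(n^{-\alpha})$,
\[
\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1
=O\bigg(\Big(\frac n{\lambda_K}\Big)^2\frac1{\sigma_K(\tilde P)}\sqrt{\frac{\log n}{\rho n}}\bigg).
\]
\end{cor}

\begin{rem}[Separation condition]
When $n/\lambda_K=O(1)$ this is \cite[Corollary 3.6]{Qing}. Suppose also that $K\geq2$ and that $\rho\tilde P$ has diagonal entries $p_{\rm in}$ and other entries $p_{\rm out}<p_{\rm in}$. Then $\sigma_K(\tilde P)\sqrt\rho=(p_{\rm in}-p_{\rm out})/\sqrt{p_{\rm in}}$, and the error tends to zero when this quantity is $\gg\sqrt{\log(n)/n}$. This is the separation condition of \cite[Section 4]{Qing}.
\end{rem}

\section{Degree corrected mixed membership model}\label{secDCMM}

This section is an extension and is not used for Theorem \ref{Main}. Let $\theta\in\mathbb R^n$ have positive entries, with extremes $\theta_{\min}$ and $\theta_{\max}$. Put $\Theta=\mathrm{diag}(\theta)$ and $t=\theta_{\max}/\theta_{\min}$.

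\begin{defin}[\cite{JKL}]
The model $DCMM_n(K,\tilde P,\Pi,\Theta)$ is defined like MMSB, including (I1) and (I2), but with $\Omega=\Theta\Pi\tilde P\Pi'\Theta$ and with $\tilde P$ normalized to have unit diagonal.
\end{defin}

As in \cite{Qing}, the largest entry $\tilde P_{\max}$ of $\tilde P$ is taken to be $O(1)$. The simplex now becomes a cone, and the estimator is Algorithm \ref{DCMMalg}. If one of its steps is undefined, it may return any membership matrix.

\begin{algorithm}[ht]
\caption{SVM-cone-DCMMSB \cite{SVM}}\label{DCMMalg}
\begin{algorithmic}[1]
\Require $A$, $K$ and a width $\gamma$.
\Ensure $\hat\Pi_*$.
\State Compute $\hat U$ and $\hat\Lambda$. Scale the rows of $\hat U$ to unit length to get $\hat U_*$.
\State Run SVM-cone (Algorithm \ref{SVMcone}) on the rows of $\hat U_*$. Let $B$ be the matrix of the $K$ chosen rows.
\State Let $\hat J$ be diagonal with entries $\hat J_k=\sqrt{(B\hat\Lambda B')(k,k)}$. Apply $N$ to each row of $\hat UB^{-1}\hat J$.
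\end{algorithmic}
\end{algorithm}

\subsection{Consistency under DCMM}

Put $d=\tilde P_{\max}\theta_{\max}\|\theta\|_1$. The hypotheses of \cite[Theorem 5.9]{Qing} imply
\begin{itemize}
\item[(A2)] $d\geq\log n$ and $\sigma_K(\Omega)\geq C\sqrt{d\log n}$, with $C$ as in (A1).
\end{itemize}
The explicit bound on $\varpi$ used in \cite{Qing} for this model is
\[
\varpi_2^*=\frac{t\sqrt{d\log n}}{\theta_{\min}^2\sigma_K(\tilde P)\lambda_K^{1.5}}.
\]

\begin{thm}\label{MainDCMM}
Under $DCMM_n(K,\tilde P,\Pi,\Theta)$, run Algorithm \ref{DCMMalg} with $\gamma=4Kt^3\kappa\sqrt n\,\bar\varpi$. Whenever $\varpi\leq\bar\varpi$, there is a permutation matrix $\mathcal P_*$ with
\[
\max_{i\in[n]}\|e_i'(\hat\Pi_*-\Pi\mathcal P_*)\|_1
=O\Big(t^8K^3\kappa^{3.5}\sqrt{\lambda_1}\,\bar\varpi+\frac{\|A-\Omega\|}{\theta_{\min}^2\lambda_K}\Big).
\]
If (A2) holds and $\bar\varpi=12(\alpha+6)\varpi_2^*$, then with probability $1-o(n^{-\alpha})$ the left side is $O(t^8K^3\kappa^{3.5}\sqrt{\lambda_1}\,\varpi_2^*)$.
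\end{thm}

\begin{rem}[Comparison to Theorem 5.9 of \cite{Qing}]\label{DCMMcompare}
The factor there is $t^{15}K^5\kappa^{4.5}\lambda_1^{1.5}/\pi_{\min}$, where $\pi_{\min}$ is the smallest column sum of $\Pi$. Ours is no larger, because $\pi_{\min}\leq n/K\leq\lambda_1$. The statements differ in two other ways.

First, that theorem fixes neither $\gamma$ nor the $K$-means routine, and we fix both. Our $\gamma$ depends on population quantities, as does the width analysed in \cite{SVM}.

Second, we do not claim a bound in terms of the realized $\varpi$ alone. The matrix $\hat J$ depends on eigenvalues, which $\varpi$ does not measure, and this produces the term in $\|A-\Omega\|$. Such a term also arises in the proof in \cite{Qing}. We absorb it after replacing $\varpi$ by $\varpi_2^*$.
\end{rem}

\section{Conclusion}\label{secConc}

The error bound for SPACL follows from two facts. Each vertex crosses a fixed residual threshold at most once, and $\Pi'$ turns Euclidean errors into $\ell_1$ errors in the memberships. No singular value of a projected or estimated corner matrix has to be controlled. Randomness enters only through $\varpi$, so Theorem \ref{Main} holds for any noise distribution. We do not know whether its factor $nR$ is optimal as $K$ grows.

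\appendix

\section{Vertex hunting algorithms}

\begin{algorithm}[H]
\caption{Successive projection (SP) \cite{Araujo,GV}}\label{SP}
\begin{algorithmic}[1]
\Require Vectors $y_1,\dots,y_n$ spanning a space of dimension $K$.
\Ensure Indices $j_1,\dots,j_K$.
\State $Q_0=I$.
\For{$s=1,\dots,K$}
\State Let $j_s$ be any index $i$ that maximizes $\|Q_{s-1}y_i\|$.
\State Let $Q_s$ be the orthogonal projector onto $\{y_{j_1},\dots,y_{j_s}\}^\perp$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each maximum is positive, so the chosen vectors are linearly independent. In particular, the inverse in Algorithm \ref{SPACL} always exists.

The next lemma is the main step. Comparing the chosen point with a pure one, and using the curvature of the Euclidean norm, are standard devices \cite{Arora,GV}. What differs from those proofs is the counting of threshold crossings.

\begin{lem}\label{SPlemma}
In the setting of Section \ref{secMMSB}, suppose $8nR\varpi<1$. Then the communities can be relabelled so that $\pi_{j_s}(s)\geq1-8nR\varpi$ for every $s\in[K]$.
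\end{lem}

\begin{proof}
The norm $\|Q_sv_k\|$ is nonincreasing in $s$, so the sets
\[
D_s=\Big\{k\in[K]:\ \|Q_sv_k\|^2<\frac1{2n}\leq\|Q_{s-1}v_k\|^2\Big\},\qquad s\in[K],
\]
are disjoint. It suffices to show that $\pi_{j_s}$ has mass at most $8nR\varpi$ outside $D_s$. Indeed, the $D_s$ are then $K$ disjoint nonempty subsets of $[K]$, hence distinct singletons.

Fix $s$ and put $r=\max_k\|Q_{s-1}v_k\|\leq R$. Since $s-1<K$, some $u=\sum_ka_kv_k$ with $\|a\|_1=1$ is orthogonal to $y_{j_1},\dots,y_{j_{s-1}}$. By \eqref{simplex} and \eqref{ell1},
\[
1=\|\Pi'u\|_1\leq\sqrt n\,\|u\|=\sqrt n\,\|Q_{s-1}u\|\leq\sqrt n\,r.
\]
Let $q$ be the unit vector in the direction of $Q_{s-1}y_{j_s}$. Then $Q_s=Q_{s-1}-qq'$, so
\[
(q'v_k)^2=\|Q_{s-1}v_k\|^2-\|Q_sv_k\|^2\leq r^2.
\]
If $k\notin D_s$, then either $\|Q_sv_k\|^2\geq\frac1{2n}$ or $\|Q_{s-1}v_k\|^2<\frac1{2n}\leq r^2-\frac1{2n}$. In both cases
\[
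q'v_k\leq\sqrt{r^2-\frac1{2n}}\leq r-\frac1{4nR}.
\]
On the other hand, every $v_k$ is one of the $x_i$, so $q'y_{j_s}=\max_i\|Q_{s-1}y_i\|\geq r-\varpi$. Therefore
\[
r-2\varpi\leq q'x_{j_s}=\sum_k\pi_{j_s}(k)\,q'v_k\leq r-\frac1{4nR}\sum_{k\notin D_s}\pi_{j_s}(k),
\]
which is the required bound.
\end{proof}

The degree corrected estimator uses the following routine in place of SP.

\begin{algorithm}[H]
\caption{SVM-cone \cite{SVM}, with farthest-point seeding \cite{Gonzalez}}\label{SVMcone}
\begin{algorithmic}[1]
\Require Unit vectors $y_1,\dots,y_n$, the number $K$ and a width $\gamma$.
\Ensure Indices $j_1,\dots,j_K$.
\State Let $\hat w$ attain $\hat b=\max_{\|u\|\leq1}\min_iu'y_i$. Retain the points with $\hat w'y_i\leq\hat b+\gamma$.
\State Choose $K$ seeds among the retained points. The first is arbitrary, and each later one is as far as possible from the set of earlier ones.
\State Run Lloyd's $K$-means iteration on the retained points from these seeds. Return one index from each cluster.
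\end{algorithmic}
\end{algorithm}

\section{Proof of consistency under MMSB}

\subsection{Proof of Lemma \ref{rowwise}}

We use the leave-one-out method of \cite{AFWZ}; see also \cite{CCFM,Lei}. Splitting the error along the range of $H$ and its complement is likewise familiar \cite{CTP}.

\begin{proof}
Write $W=A-\Omega$ and $\sigma=\sigma_K(\Omega)$. Let $W_i$ be $W$ with row and column $i$ set to zero. Let $H_i$ be the projector onto $K$ leading eigenvectors of $\Omega+W_i$, and let $R_i=\|H_i\|_{2\to\infty}$. Note that $H_i$ is independent of row $i$ of $W$.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} concerns independent centred $n_1\times n_2$ matrices $X_l$ with $\|X_l\|\leq1$. If $\|\sum\mathbb EX_lX_l'\|\leq d$ and $\|\sum\mathbb EX_l'X_l\|\leq d$, it states that
\[
\mathbb P\Big(\Big\|\sum X_l\Big\|\geq\Delta\Big)\leq(n_1+n_2)\exp\Big(-\frac{\Delta^2}{2d+2\Delta/3}\Big).
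\]
Since $\Delta\leq(\alpha+6)d$, the exponential is at most $n^{-\alpha-6}$. Apply the inequality to $W$, written as a sum over its independent entries. Apply it also, conditionally on $H_i$, to $\sum_jW(i,j)\,e_j'H_i/R_i$. The variance conditions hold because $\sum_j\mathbb EW(i,j)^2\leq d$. Thus, with probability at least $1-4n^{-\alpha-4}$,
\[
\|W\|\leq\Delta,\qquad\|e_i'WH_i\|\leq\Delta R_i\quad\text{for all }i.
\]
We work on this event, on which also $\|W_i\|\leq\Delta$.

Let $S,T$ be any two of the matrices $\Omega$, $A$, $\Omega+W_i$, with leading projectors $H_S,H_T$. By Weyl's inequality, each has $K$ eigenvalues of modulus at least $\sigma-\Delta$, and its other eigenvalues have modulus at most $\Delta$. So $X=(I-H_S)H_T$ satisfies
\[
(\sigma-2\Delta)\|X\|\leq\|XT\|-\|SX\|\leq\|XT-SX\|=\|(I-H_S)(T-S)H_T\|.
\]
The projectors have equal rank, so $\|X\|=\|H_S-H_T\|$. This gives the Davis--Kahan bound \cite{DK}
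\begin{equation}\label{DKbound}
\|H_S-H_T\|\leq\frac2\sigma\|(T-S)H_T\|.
\end{equation}

Since $W-W_i=e_ie_i'W+(I-e_ie_i')We_ie_i'$, we have $\|(W-W_i)H_i\|\leq2\Delta R_i$. By \eqref{DKbound}, $\|\hat H-H_i\|\leq R_i/3$. Hence $R_i\leq R+\varpi+R_i/3$, and
\[
\|e_i'W\hat U\|=\|e_i'W\hat H\|\leq\Delta R_i+\Delta R_i/3\leq2\Delta(R+\varpi).
\]
Finally, $(I-H)\Omega=0$ and $\hat U=A\hat U\hat\Lambda^{-1}$ give
\[
\hat H-H=(W-HW)\hat U\hat\Lambda^{-1}\hat U'+H(\hat H-H).
\]
Here $\|\hat\Lambda^{-1}\|\leq2/\sigma$, and $\|\hat H-H\|\leq2\Delta/\sigma$ by \eqref{DKbound}. Taking row norms,
\[
\varpi\leq\frac2\sigma\big(2\Delta(R+\varpi)+R\Delta\big)+\frac{2R\Delta}\sigma\leq\frac{8R\Delta}\sigma+\frac\varpi3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Main}}\label{proofMain}

\begin{proof}
Put $\xi=17nR\varpi$. We show that the error is at most $8\xi$. Two probability vectors are at $\ell_1$ distance at most $2$, so we may assume $\xi\leq1/2$. Relabel the communities as in Lemma \ref{SPlemma}. By \eqref{simplex}, \eqref{ell1} and $\sqrt n\leq nR$,
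\[
\|\Pi'y_i-\pi_i\|_1\leq\sqrt n\,\varpi\leq\xi,\qquad
\|\Pi'y_{j_k}-e_k\|_1\leq\sqrt n\,\varpi+16nR\varpi\leq\xi.
\]
Applying $\Pi'$ to $y_i=\sum_kz_i(k)y_{j_k}$ gives
\begin{equation}\label{identity}
z_i-\pi_i=(\Pi'y_i-\pi_i)-\sum_kz_i(k)\,(\Pi'y_{j_k}-e_k).
\end{equation}
Hence $\|z_i-\pi_i\|_1\leq\xi(1+\|z_i\|_1)\leq2\xi+\frac12\|z_i-\pi_i\|_1$, and so $\|z_i-\pi_i\|_1\leq4\xi$.

Normalization costs a factor of two, as in \cite{Qing}. Indeed, for any vector $z$ and any probability vector $\pi$,
\[
\|N(z)-z_+\|_1=\big|1-\|z_+\|_1\big|\leq\|z_+-\pi\|_1\leq\|z-\pi\|_1,
\]
and therefore
\begin{equation}\label{normalize}
\|N(z)-\pi\|_1\leq2\|z-\pi\|_1.
\end{equation}
Thus $\|\hat\pi_i-\pi_i\|_1\leq8\xi=136nR\varpi$. Lastly, $nR\leq K\lambda_1/\sqrt{\lambda_K}=K\sqrt{\kappa\lambda_1}$ by \eqref{simplex} and \eqref{ell1}.
\end{proof}

\section{Proof of consistency under DCMM}

\subsection{The ideal cone}

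The singular values of $F=\Theta\Pi$ lie in $[\theta_{\min}\sqrt{\lambda_K},\,\theta_{\max}\sqrt{\lambda_1}]$. So do the numbers $J_k=\|F(F'F)^{-1}e_k\|^{-1}$. The ratio of the endpoints is $\tau:=t\sqrt\kappa$. Put $J=\mathrm{diag}(J_k)$, $L=FJ^{-1}$ and $V=F(F'F)^{-1}J$. The nonnegative matrix $L$ takes over the role of $\Pi$. In this appendix the $v_k$ are the columns of $V$, which are unit vectors. We have
\[
L'V=I,\qquad H=VL',\qquad\|L\|\leq\tau,\qquad v_k'\Omega v_k=J_k^2.
\]
In particular, $\|v_k-v_l\|\geq\sqrt2/\tau$ for $k\neq l$, that is, $1-v_k'v_l\geq\tau^{-2}$.

Redefine $x_i=He_i/\|He_i\|$ and $y_i=\hat He_i/\|\hat He_i\|$. Then $x_i=Vm_i$ with $m_i=L'e_i/\|He_i\|\geq0$, so $\|m_i\|_1\geq1$. The vector $Jm_i$ is a positive multiple of $\pi_i$, and $x_i=v_k$ when $i$ is pure in community $k$. Since $\theta=F\mathbf 1$, we have $\theta(i)=\theta'He_i\leq\sqrt n\,\theta_{\max}\|He_i\|$. Thus, if $\varpi\leq\bar\varpi$ and $\epsilon:=2t\sqrt n\,\bar\varpi<1$, then $y_i$ is defined and
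\[
\|y_i-x_i\|\leq2\varpi/\|He_i\|\leq\epsilon.
\]

Finally, put $w=L\mathbf 1$, $g=\|w\|\leq\sqrt K\tau$ and $h=L'w$. Then $w=Hw=Vh$, $\sum_kh_k=g^2$ and $w'x_i=\|m_i\|_1$. Because $L$ is nonnegative,
\[
h_k\geq\|Le_k\|^2\geq(v_k'Le_k)^2=1,\qquad\|L'u\|_1\leq g\|u\|\quad(u\in\mathbb R^n).
\]

\subsection{Proof of Theorem \ref{MainDCMM}}

The first three steps follow the outline of \cite[Section 2.2]{SVM}, but they need no estimate of how far $\hat w$ is from its population value.

\begin{proof}
Note that $\gamma=2K\tau^2\epsilon$. Put
\[
\xi=21\sqrt K\tau^3\gamma,\qquad
\delta=2\tilde P_{\max}K\tau^2\xi+\frac{\|A-\Omega\|}{\theta_{\min}^2\lambda_K}.
\]
We show that the error is at most $10\delta$. As $n\leq K\lambda_1$, this proves the first assertion. We may assume $\delta<1/5$, and then $\epsilon\leq g\epsilon\leq\xi<1/(10\tau^2)$. By the isometry $\hat U$, we may regard SVM-cone as running on the $y_i$. Allowing $u$ outside their span does not change $\hat b$.

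\emph{Pure nodes are retained.} The choice $u=w/g$ shows that $\hat b\geq1/g-\epsilon$. If $i_k$ is pure in community $k$, then
\[
\sum_kh_k(\hat w'y_{i_k}-\hat b)\leq\hat w'w+g^2(\epsilon-\hat b)\leq2g^2\epsilon\leq\gamma.
\]
All terms are nonnegative and $h_k\geq1$, so every $y_{i_k}$ is retained.

\emph{Retained nodes are nearly pure.} Let $y_j$ be retained, and write $m=m_j$ and $\mu=\|m\|_1$. Since $\hat w'v_k\geq\hat b-\epsilon\geq1/(2g)$ for all $k$,
\[
\mu(\hat b-\epsilon)\leq\hat w'x_j\leq\hat b+\gamma+\epsilon,
\qquad\text{so}\qquad\mu-1\leq2g(\gamma+2\epsilon)\leq4g\gamma.
\]
If $m(k)$ is the largest entry of $m$, then $\|Vm\|=1$ gives
\[
2\mu(\mu-1)\geq\mu^2-1=\sum_{a\neq b}m(a)m(b)(1-v_a'v_b)\geq\tau^{-2}\mu\,(\mu-m(k)).
\]
Hence $\|m-e_k\|_1\leq2(\mu-m(k))+(\mu-1)\leq5\tau^2(\mu-1)\leq20\tau^2g\gamma$. It follows that
\begin{equation}\label{near}
\|y_j-v_k\|\leq\xi,\qquad\|L'y_j-e_k\|_1\leq\xi.
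\end{equation}

\emph{Clustering.} The retained points lie in the $K$ balls of radius $\xi$ about the $v_k$, and every ball is occupied. The $v_k$ are more than $4\xi$ apart, so any distance within a ball is smaller than any distance between balls. The seeding therefore picks one point from each ball. By convexity, Lloyd's iteration keeps one centre in each ball. After relabelling, \eqref{near} holds with $j=j_k$ for every $k$. Since $\xi<1$, the vectors $L'y_{j_k}$ are linearly independent, and so $B$ is invertible.

\emph{Memberships.} Write $y_i=\sum_kz(k)y_{j_k}$, so that the estimate of $\pi_i$ is $N(\hat Jz)$. We have $\|L'y_i-m_i\|_1\leq g\epsilon\leq\xi$. Identity \eqref{identity}, with $L,m_i$ in place of $\Pi,\pi_i$, gives $\|z-m_i\|_1\leq\xi(1+\|z\|_1)$. Hence $\|z-m_i\|_1\leq4\xi\|m_i\|_1$.

Next, $\hat J_k^2=y_{j_k}'Ay_{j_k}$ and $\|\Omega\|\leq\|\tilde P\|\|F\|^2\leq\tilde P_{\max}K\tau^2J_k^2$. By \eqref{near},
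\[
|\hat J_k^2-J_k^2|\leq\|A-\Omega\|+2\xi\|\Omega\|\leq\delta J_k^2.
\]
So $\hat J_k$ is defined and $|\hat J_k-J_k|\leq\delta J_k$. Consequently
\[
\|\hat Jz-Jm_i\|_1\leq\|\hat J(z-m_i)\|_1+\delta\|Jm_i\|_1\leq(8\tau\xi+\delta)\|Jm_i\|_1\leq5\delta\|Jm_i\|_1.
\]
Dividing by $\|Jm_i\|_1$ and using \eqref{normalize} gives $\|N(\hat Jz)-\pi_i\|_1\leq10\delta$.

\emph{The rate.} The row sums of $\Omega$ are at most $d$. Also $R\leq\theta_{\max}/\sigma_K(F)\leq t/\sqrt{\lambda_K}$ and $\sigma_K(\Omega)\geq\theta_{\min}^2\sigma_K(\tilde P)\lambda_K$. Under (A2), Lemma \ref{rowwise} therefore gives, with probability $1-o(n^{-\alpha})$,
\[
\varpi\leq12(\alpha+6)\varpi_2^*,\qquad
\frac{\|A-\Omega\|}{\theta_{\min}^2\lambda_K}\leq(\alpha+6)\,\sigma_K(\tilde P)\sqrt{\lambda_K}\,\varpi_2^*.
\]
Since $\sigma_K(\tilde P)\leq K\tilde P_{\max}$, the second assertion follows from the first.
\end{proof}

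\end{document}
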